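\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\rS}{\rho_{\mathrm S}}
\newcommand{\rT}{\rho_{\mathrm T}}
\newcommand{\rR}{\rho_{\mathrm R}}
\newcommand{\LS}{L_{\mathrm S}}
\newcommand{\LT}{L_{\mathrm T}}
\newcommand{\LR}{L_{\mathrm R}}
\newcommand{\hLR}{\widehat L_{\mathrm R}}
\newcommand{\hLW}{\widehat L_{\mathrm W}}
\newcommand{\bR}{b_{\mathrm R}}
\newcommand{\bW}{b_{\mathrm W}}
\newcommand{\xS}{x^{\mathrm S}}
\newcommand{\xT}{x^{\mathrm T}}
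\newcommand{\hphi}{\widehat\phi}
\newcommand{\hth}{\widehat\theta}
\newcommand{\hf}{\widehat f_\lambda}

\title{A Short Proof of the Convergence Rates for Unbounded\\ Density Ratio Estimation and Covariate Shift Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Fan, Shi and Guo estimate an unbounded density ratio by learning a relative density ratio, truncating it and transforming it back. They then use the result to weight a spectral regression algorithm. Their high-probability rates for the two stages rest on nine propositions and five lemmas. We derive these rates from one elementary deterministic inequality, applied once at each stage. The only probabilistic tools are the Hoeffding and Bernstein inequalities in a Hilbert space. The proof needs no intermediate population estimator, operator Bernstein inequality or operator monotonicity. It covers the same estimators, filters, smoothness ranges and norms, under weaker conditions on the sample sizes.
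\end{abstract}

\section{Introduction}

Under covariate shift, a predictor is trained on inputs from a source distribution $\rS$ and evaluated on inputs from a target distribution $\rT$. The law of the output $y$ given the input $x$ is common to both. Importance weighting \citep{Shi00} corrects the mismatch by means of the density ratio $\theta=\mathrm d\rT/\mathrm d\rS$, which is usually unknown and may be unbounded. \citet{LFSG} obtained convergence rates that allow for both difficulties. Our purpose is to give a short proof of their three theorems, the last of which is the guarantee for the complete procedure.

Let $\cX$ be a compact metric space and $K$ a continuous positive semi-definite kernel on it, with $\kappa^2=\sup_xK(x,x)>0$ and reproducing kernel Hilbert space $\cH$. An unsubscripted norm is the norm of $\cH$ or the operator norm on $\cH$, and $\norm{\cdot}_\rho$ is the norm of $L^2(\rho)$. Put $K_x=K(\cdot,x)$. The operator $K_x\otimes K_x\colon f\mapsto f(x)K_x$ is positive, and its Hilbert--Schmidt norm satisfies $\norm{K_x\otimes K_x}_\HS\le\kappa^2$.

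We observe an i.i.d.\ labeled sample $(x_i,y_i)_{i\le n_f}$ with $x_i\sim\rS$ and $y_i\in\mathbb R$. We also observe i.i.d.\ unlabeled samples $(\xS_j)_{j\le n_\theta}$ from $\rS$ and $(\xT_j)_{j\le n_\theta}$ from $\rT$. The three samples are independent. The goal is to estimate $f_\rho(x)=\mathbb E[y\mid x]$. Both stages of the method regularize a linear equation with a filter.

\begin{definition}[Filter functions]
Let $J\subseteq[0,\infty)$ be an interval containing $[0,\kappa^2]$. Functions $g_\lambda\colon J\to[0,\infty)$, $\lambda>0$, form a filter of qualification $\tau\ge1$ if there are constants $E,F$ such that, for all $t\in J$ and $\lambda>0$,
\begin{equation}\label{eq:filter}
t^cg_\lambda(t)\le E\lambda^{c-1}\quad(0\le c\le1),
\qquad
t^c|1-tg_\lambda(t)|\le F\lambda^c\quad(0\le c\le\tau).
\end{equation}
\end{definition}

Given an estimate $\hth\ge0$ of $\theta$, the importance-weighted spectral estimator is
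\begin{equation}\label{eq:hf}
\hf=g_\lambda(\hLW)\bW,\qquad
\hLW=\frac1{n_f}\sum_{i=1}^{n_f}\hth(x_i)K_{x_i}\otimes K_{x_i},\qquad
\bW=\frac1{n_f}\sum_{i=1}^{n_f}\hth(x_i)y_iK_{x_i}.
\end{equation}
As in \citet{LFSG}, assertions about $\hf$ concern the samples for which it is defined, that is, for which the spectrum of $\hLW$ lies in $J$. This is no restriction for ridge regression, gradient flow or spectral cutoff, where $J=[0,\infty)$.

The contributions of this paper are the following.
\begin{enumerate}
\item We reduce both stages to a single deterministic estimate, Proposition~\ref{prop}, which follows directly from the spectral theorem. Each application requires a bound on just two sample means.
\item The reduction removes the lower bound on $n_\theta$ from the two density ratio theorems. It also removes the factor $((1-\alpha)^{-3/2}+\Xi_m^{1/2}+1)\log(36/\delta)$ from the regression bound, in the notation of Section~\ref{sec:results}.
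\end{enumerate}

Section~\ref{sec:results} states the results, Section~\ref{sec:related} discusses earlier work and the origin of the ingredients, and Section~\ref{sec:proofs} gives the proofs. The Appendix records the concentration inequalities and compares our constants with the original ones.

\section{Main Results}\label{sec:results}

The estimators and the four assumptions below are those of \citet{LFSG}. Our Theorems 1--3 correspond to theirs.

\subsection{Unbounded Density Ratio Estimation}

\begin{assumption}[Moments of $\theta$]\label{a:theta}
For some real $m>2$, $\int\theta^m\,\mathrm d\rS\le\Xi_m<\infty$.
\end{assumption}

Fix $\alpha\in(0,1)$ and put $\rR=(1-\alpha)\rS+\alpha\rT$. The relative density ratio of \citet{Yam13} is
\[
\phi=\frac{\mathrm d\rT}{\mathrm d\rR}=\frac{\theta}{\alpha\theta+1-\alpha}.
\]
Let $\LS,\LT,\LR$ be the integral operators $f\mapsto\int f(x)K_x\,\mathrm d\rho(x)$ for $\rho=\rS,\rT,\rR$.

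\begin{assumption}[Smoothness of $\phi$]\label{a:phi}
For some $\iota\in[1/2,\tau]$ and $\varpi\in L^2(\rR)$, $\phi=\LR^\iota\varpi$. We write $R_\phi=\norm{\varpi}_{\rR}$.
\end{assumption}

The estimator of $\phi$ is $\hphi=g_\mu(\hLR)\bR$, where
\[
\hLR=\frac1{n_\theta}\sum_{j=1}^{n_\theta}\Big((1-\alpha)K_{\xS_j}\otimes K_{\xS_j}+\alpha K_{\xT_j}\otimes K_{\xT_j}\Big),
\qquad
\bR=\frac1{n_\theta}\sum_{j=1}^{n_\theta}K_{\xT_j}.
\]
For a truncation level $D$, the estimator of $\theta$ is $\hth=\Psi_D\circ\hphi$, where
\[
\Psi_D(t)=\frac{(1-\alpha)\bar t}{1-\alpha\bar t},
\qquad
\bar t=\min\Big\{\max\{t,0\},\frac D{\alpha D+1-\alpha}\Big\}.
\]
Thus $0\le\hth\le D$. Throughout, the parameters are
\[
\mu=n_\theta^{-\frac1{2\iota+1}},\qquad D=n_\theta^\nu,\qquad \nu=\frac1m\cdot\frac{2\iota}{2\iota+1}.
\]

\begin{theorem}\label{t:phi}
Let Assumption~\ref{a:phi} hold. For every $n_\theta\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
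\[
\norm{\phi-\hphi}_{\rR}\le C_\phi\,n_\theta^{-\frac\iota{2\iota+1}}\log\frac4\delta,
\]
where
$C_\phi=\sqrt{1+2\kappa^2}\,\big[\sqrt2E\kappa(1+\kappa^{2\iota}R_\phi)+FR_\phi\big(1+(2\iota+1)\kappa^{2\iota-1}\big)\big]$.
\end{theorem}

\begin{theorem}\label{t:theta}
Let Assumptions~\ref{a:theta} and~\ref{a:phi} hold. For every $n_\theta\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\norm{\theta-\hth}_{\rS}\le C_\theta\,n_\theta^{-(\frac\iota{2\iota+1}-2\nu)}\log\frac4\delta,
\qquad C_\theta=(1-\alpha)^{-3/2}C_\phi+\Xi_m^{1/2}.
\]
\end{theorem}

\subsection{Covariate Shift Adaptation}

We now use these weights in \eqref{eq:hf}.

\begin{assumption}[Smoothness of $f_\rho$]\label{a:f}
For some $r\in[1/2,\tau]$ and $u_\rho\in L^2(\rT)$, $f_\rho=\LT^ru_\rho$. We write $R_f=\norm{u_\rho}_{\rT}$.
\end{assumption}

\begin{assumption}[Moments of the noise]\label{a:noise}
There are $G_0,\sigma_0>0$ such that, for all $x\in\cX$ and all integers $k\ge2$,
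$\mathbb E[\,|y-f_\rho(x)|^k\mid x]\le\frac12k!\,G_0^{k-2}\sigma_0^2$.
\end{assumption}

\begin{theorem}\label{t:f}
Let Assumptions~\ref{a:theta}--\ref{a:noise} hold. Suppose that $\delta\in(0,1)$ and $\lambda\in(0,1]$ satisfy
\begin{equation}\label{eq:cond}
\kappa C_\theta\,n_\theta^{-(\frac\iota{2\iota+1}-2\nu)}\log\frac8\delta\le\lambda^{\max\{1,r-\frac12\}},
\qquad
\kappa^2n_\theta^{2\nu}\log\frac8\delta\le n_f\lambda^{2r+1}.
\end{equation}
Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\norm{f_\rho-\hf}_{\rT}\le C_f\lambda^r,
\qquad
\norm{f_\rho-\hf}_\cH\le C_f\lambda^{r-\frac12},
\end{equation}
where
\[
C_f=\sqrt{1+3\kappa}\,\Big[E\big(\sqrt2\sigma_0+2G_0/\kappa\big)+FR_f\Big(1+(r+\tfrac12)\kappa^{2r-1}(3/\kappa)^{\min\{1,r-\frac12\}}\Big)\Big].
\]
In particular, $C_f$ does not depend on $\alpha$, $m$, $n_\theta$, $n_f$ or $\delta$.
\end{theorem}

The next corollary recovers Theorem 3 of \citet{LFSG} under its own hypotheses. Here $\Delta_\phi$ and $\Delta_f$ are their constants, recalled in the Appendix.

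\begin{corollary}\label{c:orig}
Let Assumptions~\ref{a:theta}--\ref{a:noise} hold, let $\delta\in(0,1)$, and let $\lambda=n_f^{-s}$ with $0<s<1/(2r+1)$. Suppose that
\begin{align}
n_\theta^{\frac\iota{2\iota+1}\min\{1,\frac2{2r-1}\}-2\nu}
&\ge\frac{2\kappa^2}{\min\{\norm{\LT},1\}}\Big((1-\alpha)^{-3/2}\Delta_\phi+\Xi_m^{1/2}\Big)\log\frac{36}\delta\cdot n_f^s,\label{eq:o1}\\
n_f^{\frac1{2r+1}-s}
&\ge14\kappa^2\Big(\log\frac{24\kappa^2(\norm{\LT}+2)}{\norm{\LT}\delta}+1+\frac1{2r}\Big)n_\theta^{2\nu}.\label{eq:o2}
\end{align}
Then \eqref{eq:cond} holds. Hence, with probability at least $1-\delta$,
\begin{equation}\label{eq:rates}
\norm{f_\rho-\hf}_{\rT}\le C_fn_f^{-rs},
\qquad
\norm{f_\rho-\hf}_\cH\le C_fn_f^{-(r-\frac12)s}.
\end{equation}
\end{corollary}

Our argument also recovers the exact printed constants of \citet{LFSG}: in Theorems 1 and 2 when $\kappa\le4$, and in Theorem 3 when $\kappa\ge1/8$. For other kernel scales it recovers them up to a factor depending only on $\kappa$. The Appendix verifies this and shows that the printed constants cannot hold at all scales, so some such factor is necessary.

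\begin{corollary}\label{c:poly}
Let Assumptions~\ref{a:theta}--\ref{a:noise} hold, let $n_\theta=n_f^\beta$ with $\beta\ge1$, and let $\varepsilon>2\beta\nu$. Suppose that $\lambda=n_f^{-s}$ with
\[
s=\min\Big\{\frac1{2r+1},\ \frac{\beta\iota}{(2\iota+1)\max\{1,r-\frac12\}}\Big\}-\varepsilon>0.
\]
If $n_f^{\varepsilon-2\beta\nu}\ge\max\{\kappa C_\theta,\kappa^2\}\log(8/\delta)$, then \eqref{eq:rates} holds with probability at least $1-\delta$.
\end{corollary}

This choice of $s$ combines the cases of Corollary 1 of \citet{LFSG}. If $\theta$ has all moments, then $\varepsilon$ can be made arbitrarily small by increasing $m$. If also $\beta\ge1+1/(2\iota)$, the minimum equals $1/(2r+1)$, and the $L^2$ rate is arbitrarily close to $n_f^{-r/(2r+1)}$.

\section{Related Works and Discussions}\label{sec:related}

Our proof follows a classical plan from regularization theory: treat the empirical equation as one with a perturbed operator and perturbed data, and measure its residual at the true solution. For this approach to spectral learning algorithms see \citet{BPR07}, and also \citet{DRV06}. We do not claim the decomposition or the general shape of Proposition~\ref{prop} as new. Our contribution is a self-contained form of the estimate, with no smallness condition, and the observation that it yields all three theorems.

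\subsection{Density Ratio Estimation}

\citet{KSS12} analyze kernel least-squares estimation of a density ratio. \citet{Giz22} and \citet{NZP24} treat general filters for ratios belonging to $\cH$, which are necessarily bounded. The passage from the relative ratio to an unbounded ratio is due to \citet{LFSG}, and our deduction of Theorem~\ref{t:theta} from Theorem~\ref{t:phi} is their truncation argument in pointwise form. \citet{LG26} subsequently study a related two-stage method for the different model of target shift.

\subsection{Covariate Shift Adaptation}

Weighted kernel ridge regression with a known ratio is studied by \citet{MPW23} and \citet{Gog23}. The work closest to ours in method is that of \citet{Giz22}, reviewed and refined by \citet{NPZ23}. It carries the approach of \citet{BPR07} over to both stages, for bounded ratios and sufficiently large samples. The source condition is handled there by splitting it into a Lipschitz factor and an operator monotone factor. We instead replace the power $t^p$ by a clipped power, which is Lipschitz for every $p\ge0$. We then use the known fact that Lipschitz functions are Lipschitz in Hilbert--Schmidt norm \citep[see][]{Kit85}, and include its short proof.

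The only earlier proof of the three theorems that we know is the original one. At each stage it introduces a regularized population solution and compares regularized population and empirical operators multiplicatively. It relies on an operator Bernstein inequality with intrinsic dimension, Neumann series, the Cordes inequality, and a bound for differences of operator powers. Two observations let us dispense with the population solutions and the multiplicative comparisons. First, the regression residual at $f_\rho$ has mean zero for \emph{any} fixed weights, so the error in $\hth$ matters only through $\LT-\hLW$. Second, the sample size conditions already make $\norm{\LT-\hLW}_\HS$ at most of order $\lambda$, so an additive comparison suffices.

\subsection{Future Work}

Our argument requires the estimated function to lie in $\cH$, and so does not address $r<1/2$. The additive comparison also becomes wasteful when $\lambda$ is much smaller than $n_f^{-1/2}$, which can happen for the capacity-dependent rates of \citet{CD07}. Both regimes lie outside the theorems considered here. It would be useful to have a comparably short treatment of them with estimated weights.

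\section{Proofs of Main Results}\label{sec:proofs}

Let $L$ be the integral operator of a probability measure $\rho$. On $\cH$ we have $L=\int K_x\otimes K_x\,\mathrm d\rho$, so $\norm L\le\kappa^2$ and $\langle Le,e\rangle=\norm e_\rho^2$. Also, $L^{1/2}$ maps $L^2(\rho)$ into $\cH$ with norm at most one. As in \citet{LFSG}, the source conditions are identities between functions on $\cX$. They therefore give
\[
\phi=\LR^{\iota-1/2}w_\phi,\qquad f_\rho=\LT^{r-1/2}w_f,\qquad
\norm{w_\phi}_\cH\le R_\phi,\quad\norm{w_f}_\cH\le R_f.
\]

\begin{proposition}\label{prop}
Let $A,B$ be positive Hilbert--Schmidt operators on $\cH$, with $\norm A\le\kappa^2$ and the spectrum of $B$ in $J$. Suppose that $\norm{A-B}_\HS\le\kappa^2\eta$ for some $\eta>0$. Let $f=A^pw$ with $0\le p\le\tau-1/2$ and $\norm w\le R$. For any $b\in\cH$ and $\lambda>0$, the error $e=g_\lambda(B)b-f$ satisfies
\[
\norm e\le T,\qquad \langle Ae,e\rangle^{1/2}\le(\lambda+\kappa^2\eta)^{1/2}\,T,
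\]
where
\[
T=\frac E\lambda\norm{b-Bf}+FR\Big(\lambda^p+(1+p)\kappa^{2p}\eta^{\min\{p,1\}}\Big).
\]
\end{proposition}

\begin{proof}
Put $\omega=\kappa^{2p}\eta^{\min\{p,1\}}$ and define the positive function
\[
h(t)=\big(\min\{\max\{t,\kappa^2\eta\},\kappa^2\}\big)^p,\qquad t\ge0.
\]
Then $h(t)\le t^p+h(0)\le t^p+\omega$. Since $h(t)\ge t^p$ on $[0,\kappa^2]$, we can write $f=h(A)v$ with $\norm v\le R$.

The function $h$ varies only for $\kappa^2\eta<t<\kappa^2$. Its derivative $pt^{p-1}$ there is at most $\Lambda=p\omega/(\kappa^2\eta)$, which is its value at the left endpoint if $p\le1$ and at the right endpoint if $p\ge1$. So $h$ is $\Lambda$-Lipschitz. If $Bu=tu$, the spectral theorem for $A$ gives
\[
\norm{(h(A)-h(B))u}=\norm{(h(A)-h(t)I)u}\le\Lambda\norm{(A-tI)u}=\Lambda\norm{(A-B)u}.
\]
Summing squares over an orthonormal eigenbasis of $B$ yields $\norm{h(A)-h(B)}_\HS\le p\omega$.

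With $Q=I-Bg_\lambda(B)$, we have
\[
e=g_\lambda(B)(b-Bf)-Qh(B)v-Q\big(h(A)-h(B)\big)v.
\]
Let $c\in\{0,1/2\}$. Since $c+p\le\tau$, applying \eqref{eq:filter} to the three terms gives
\[
\norm{B^ce}\le E\lambda^{c-1}\norm{b-Bf}+F\lambda^c(\lambda^p+\omega)R+F\lambda^cp\omega R=\lambda^cT.
\]
The case $c=0$ is the first claim. The second follows from
$\langle Ae,e\rangle\le\norm{B^{1/2}e}^2+\kappa^2\eta\norm e^2$.
\end{proof}

\subsection{Proof of Theorems~\ref{t:phi} and~\ref{t:theta}}

\begin{proof}[Proof of Theorem~\ref{t:phi}]
Put $p=\iota-1/2$ and $\ell=\log(4/\delta)>1$. Then $n_\theta^{-1/2}=\mu^{p+1}$. The residual $\bR-\hLR\phi$ is the average of the i.i.d.\ vectors
\[
\big(1-\alpha\phi(\xT_j)\big)K_{\xT_j}-(1-\alpha)\phi(\xS_j)K_{\xS_j}.
\]
Their mean is $\int K_x\,\mathrm d\rT-\int\phi(x)K_x\,\mathrm d\rR=0$. Their norms are at most $\kappa(1+\kappa^{2\iota}R_\phi)$, because $\sup|\phi|\le\kappa\norm\phi\le\kappa^{2\iota}R_\phi$. By Hoeffding's inequality (Lemma~\ref{l:conc}(a) and (c)), with probability at least $1-\delta$,
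\[
\norm{\bR-\hLR\phi}\le\kappa(1+\kappa^{2\iota}R_\phi)\sqrt{2\ell}\,\mu^{p+1},
\qquad
\norm{\LR-\hLR}_\HS\le2\kappa^2\sqrt\ell\,\mu^{p+1}.
\]
Apply Proposition~\ref{prop} to $(A,B,b,f)=(\LR,\hLR,\bR,\phi)$, with regularization parameter $\mu$ and $\eta=2\sqrt\ell\,\mu^{p+1}$. Since $\mu\le1$,
\[
\eta^{\min\{p,1\}}\le2\sqrt\ell\,\mu^p,\qquad \mu+\kappa^2\eta\le(1+2\kappa^2)\sqrt\ell\,\mu.
\]
Hence $\norm{\phi-\hphi}_{\rR}\le C_\phi\mu^\iota\ell^{3/4}\le C_\phi\mu^\iota\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:theta}]
We have $\Psi_D\circ\phi=\min\{\theta,D\}$. Differentiation shows that $\Psi_D$ has Lipschitz constant $(\alpha D+1-\alpha)^2/(1-\alpha)$, which is at most $D^2/(1-\alpha)$ since $D\ge1$. Thus, pointwise,
\[
|\theta-\hth|\le(\theta-D)_++\frac{D^2}{1-\alpha}|\phi-\hphi|.
\]
Using $(\theta-D)_+^2\le D^{2-m}\theta^m$ and $(1-\alpha)\rS\le\rR$, we obtain
\[
\norm{\theta-\hth}_{\rS}\le D^2\Big(\Xi_m^{1/2}D^{-m/2}+(1-\alpha)^{-3/2}\norm{\phi-\hphi}_{\rR}\Big).
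\]
Since $D^2=n_\theta^{2\nu}$ and $D^{-m/2}=n_\theta^{-\iota/(2\iota+1)}$, Theorem~\ref{t:phi} gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{t:f}}

\begin{proof}[Proof of Theorem~\ref{t:f}]
Put $p=r-1/2$, $q=\max\{p,1\}$, $\ell=\log(8/\delta)$ and $z=D\sqrt{\ell/n_f}$. The second condition in \eqref{eq:cond} says that $\kappa z\le\lambda^{p+1}$. By the first condition and Theorem~\ref{t:theta}, we have $\kappa\norm{\theta-\hth}_{\rS}\le\lambda^q$ with probability at least $1-\delta/2$. Condition on unlabeled samples for which this holds. Then $\hth$ is a fixed function with values in $[0,D]$.

The mean of $\hLW$ differs from $\LT$ by $\int(\hth-\theta)(x)\,K_x\otimes K_x\,\mathrm d\rS$. Hence, by Lemma~\ref{l:conc}(c), with probability at least $1-\delta/4$,
\begin{equation}\label{eq:op}
\norm{\LT-\hLW}_\HS\le\kappa^2\big(\norm{\theta-\hth}_{\rS}+2z\big)\le3\kappa\lambda^q.
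\end{equation}
The residual $\bW-\hLW f_\rho$ is the average of the centered vectors $\hth(x_i)(y_i-f_\rho(x_i))K_{x_i}$. Bernstein's inequality (Lemma~\ref{l:conc}(b)) applies with $G=\kappa DG_0$ and $\sigma=\kappa D\sigma_0$. Since $D\ge1$, with probability at least $1-\delta/4$,
\begin{equation}\label{eq:res}
\norm{\bW-\hLW f_\rho}\le\kappa\big(\sqrt2\sigma_0z+2G_0z^2\big)\le\big(\sqrt2\sigma_0+2G_0/\kappa\big)\lambda^{p+1}.
\end{equation}
Apply Proposition~\ref{prop} to $(A,B,b,f)=(\LT,\hLW,\bW,f_\rho)$ with $\eta=(3/\kappa)\lambda^q$. Here
\[
\eta^{\min\{p,1\}}=(3/\kappa)^{\min\{p,1\}}\lambda^p,\qquad\lambda+\kappa^2\eta\le(1+3\kappa)\lambda,
\]
so both bounds in \eqref{eq:main} follow. The failure probabilities add up to at most $\delta$.
\end{proof}

For the corollaries we only have to check \eqref{eq:cond}. Keep $q$ and $\ell$ as above, and put $a=\iota/(2\iota+1)$.

\begin{proof}[Proof of Corollary~\ref{c:orig}]
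Write \eqref{eq:o1} as $n_\theta^{a/q-2\nu}\ge Z/\lambda$. We have $\kappa^2/\min\{\norm{\LT},1\}\ge\max\{1,\kappa^2\}$. Also $C_\phi\le\max\{1,\kappa\}\Delta_\phi$ by termwise comparison (Lemma~\ref{l:const}), and $\Xi_m\ge1$ by Jensen's inequality. Therefore $Z\ge\max\{1,\kappa\}C_\theta\ell\ge1$. Raising \eqref{eq:o1} to the power $q\ge1$ gives
\begin{equation}\label{eq:first}
n_\theta^{a-2\nu}\ge n_\theta^{a-2\nu q}\ge Z^q\lambda^{-q}\ge\max\{1,\kappa\}C_\theta\ell\,\lambda^{-q}.
\end{equation}
Next, \eqref{eq:o2} and $\norm{\LT}\le\kappa^2$ give
\begin{equation}\label{eq:second}
n_f\lambda^{2r+1}\ge n_f^{\frac1{2r+1}-s}\ge14\kappa^2\Big(\log\frac{48}\delta+1\Big)n_\theta^{2\nu}.
\end{equation}
These two inequalities imply \eqref{eq:cond}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:poly}]
The conditions \eqref{eq:cond} read $\kappa C_\theta\ell\le n_f^{\beta a-sq-2\beta\nu}$ and $\kappa^2\ell\le n_f^{1-s(2r+1)-2\beta\nu}$. By the choice of $s$, both exponents are at least $\varepsilon-2\beta\nu$.
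\end{proof}

\appendix
\section*{Appendix}

The following standard inequalities are the only concentration results we use.

\begin{lemma}\label{l:conc}
Let $\bar\xi$ be the average of $n$ independent copies of a random element $\xi$ of a separable Hilbert space, and let $\ell>0$. Each conclusion below holds with probability at least $1-2\mathrm e^{-\ell}$.
\begin{enumerate}
\item[(a)] If $\mathbb E\xi=0$ and $\norm\xi\le U$, then $\norm{\bar\xi}\le U\sqrt{2\ell/n}$.
\item[(b)] If $\mathbb E\xi=0$ and $\mathbb E\norm\xi^k\le\frac12k!\,G^{k-2}\sigma^2$ for all integers $k\ge2$, then $\norm{\bar\xi}\le\sigma\sqrt{2\ell/n}+2G\ell/n$.
\item[(c)] If $\xi$ is a positive operator with $\norm\xi_\HS\le U$, then $\norm{\bar\xi-\mathbb E\xi}_\HS\le2U\sqrt{\ell/n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \citet[Theorems 3.5 and 3.3]{Pin94}, $\mathbb P(\norm{\bar\xi}\ge t)$ is at most $2\exp(-nt^2/(2U^2))$ in case (a), and at most $2\exp(-nt^2/(2\sigma^2+2Gt))$ in case (b). Solving for $t$ gives both claims. For (c), positive operators have a nonnegative Hilbert--Schmidt inner product. Hence $\norm{\xi-\mathbb E\xi}_\HS^2\le2U^2$, and (a) applies.
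\end{proof}

The rest of the Appendix concerns the numerical constants of \citet{LFSG} and is not needed for Theorems~\ref{t:phi}--\ref{t:f}. These constants are
\begin{align*}
\Delta_\phi&=FR_\phi+40E\big((\kappa^{2\iota+1}E+F)R_\phi+\kappa\big)+2\sqrt2EFR_\phi(10\iota\kappa^{2\iota-1}+1),\\
\Delta_f&=FR_f+4\sqrt2E\big((5\kappa^2+1)FR_f+8\kappa G_0+4\sqrt2\kappa\sigma_0\big)+4EFR_f(40r\kappa^{2r-1}+1).
\end{align*}
Their first two theorems have $\Delta_\phi$ and $\log(18/\delta)$ where ours have $C_\phi$ and $\log(4/\delta)$. Their third has $\Delta_f((1-\alpha)^{-3/2}+\Xi_m^{1/2}+1)\log(36/\delta)$ in place of $C_f$ in \eqref{eq:rates}.

\begin{lemma}\label{l:const}
$C_\phi\le\max\{1,\kappa/4\}\Delta_\phi$ and $C_f\le\max\{1,\kappa^{-2}\}\Delta_f$.
\end{lemma}

\begin{proof}
By \eqref{eq:filter}, $tg_\lambda(t)\to1$ as $\lambda\to0$ for $t>0$, so $E\ge1$. Since $2\iota+1\le4\iota$,
\[
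\Delta_\phi\ge40E\kappa(1+\kappa^{2\iota}R_\phi)+FR_\phi(41+28\iota\kappa^{2\iota-1})\ge\frac{7C_\phi}{\sqrt{1+2\kappa^2}},
\]
which gives the first claim. For the second, use $\sqrt{1+3\kappa}\le2\max\{1,\sqrt\kappa\}$ and $r+1/2\le2r$. When $\kappa\ge1$, treat $r\le3/2$ and $r>3/2$ separately. In every case,
\[
\min\{1,\kappa^2\}C_f\le4E\kappa(\sigma_0+G_0)+FR_f(2+14\kappa^2+12r\kappa^{2r-1})\le\Delta_f.\qedhere
\]
\end{proof}

\begin{remark}[The range $1/8\le\kappa<1$]
Under \eqref{eq:o1} and \eqref{eq:o2}, the printed regression bound holds in this range too. In the proof of Theorem~\ref{t:f}, inequalities \eqref{eq:first} and \eqref{eq:second} now give $\norm{\theta-\hth}_{\rS}\le\lambda^q$ and $z\le\sqrt\ell\,\lambda^{p+1}$. Take $\eta=\norm{\theta-\hth}_{\rS}+2z$. Then $\eta\le3\ell\lambda^q$, and $\kappa^2\eta\le3\lambda$ by \eqref{eq:op}. The residual in \eqref{eq:res} is at most $2\kappa(\sigma_0+G_0)\ell\lambda^{p+1}$. Proposition~\ref{prop} therefore gives \eqref{eq:rates} with $C_f$ replaced by
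\[
\big[4E\kappa(\sigma_0+G_0)+FR_f(2+12r\kappa^{2r-1})\big]\ell\le\Delta_f\log(8/\delta).
\]
\end{remark}

\begin{remark}[Extreme kernel scales]
Neither printed constant is valid for all $\kappa$. In both examples below, $\iota=1/2$, $\delta$ is fixed and $n=n_\theta\to\infty$. The lower bound on $n$ imposed by \citet{LFSG} is then
\[
n\ge85\kappa^2\Big(5+\log\frac{6\kappa^2(\norm{\LS}+\norm{\LT}+1)}{\delta\min\{\norm{\LS},\norm{\LT}\}}\Big)^4.
\]
It holds in both examples for large $n$, since $\norm{\LS}$ and $\norm{\LT}$ are of order $\kappa^2$.

\emph{Large $\kappa$.} Let $\rS=\rT$ be uniform on $n$ points, and take $K(x,x')=\kappa^2(1+\mathbf 1_{x=x'})/2$, $\kappa=n^{1/3}$, $\alpha=2n^{-1/6}$ and $g_\mu(t)=t^{-1}\mathbf 1_{t\ge\mu}$. Then $\phi=1$ and $R_\phi\le\sqrt2/\kappa$, so the printed bound in Theorem 1 is $O(\kappa n^{-1/4})=O(n^{1/12})$. All nonzero eigenvalues of $\hLR$ are at least $\kappa^2\alpha/(2n)=\mu$, so $\hLR\hphi=\bR$. Thus $\hphi=1/\alpha$ at every point that occurs in the target sample but not in the source sample. The expected fraction of such points tends to $\mathrm e^{-1}(1-\mathrm e^{-1})>1/5$. With probability at least $1/10$, the error is therefore at least $(1/\alpha-1)/\sqrt{10}$, which is of order $n^{1/6}$.

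\emph{Small $\kappa$.} Let $\rS$ be uniform on $[0,1]$, and take $\theta(x)=0.95x^{-1/20}$, $m=10$, $\alpha=1/2$ and $K(x,x')=\kappa^2\phi(x)\phi(x')/4$ with $\kappa=n^{-1/10}$. Let $y$ be an independent random sign, so that $f_\rho=0$. Take $r=1/2$, $n_f=1$ and $g_\lambda(t)=(t+\lambda)^{-1}$ on $[0,\infty)$. Both $\Delta_\phi$ and $C_\phi$ are $O(n^{1/10})$, while $\iota/(2\iota+1)-2\nu=3/20$. So \eqref{eq:o1} and \eqref{eq:o2} hold for large $n$, and $\hth(x_1)\to\theta(x_1)$ in probability by Theorem~\ref{t:theta}. Moreover, $\norm{\hf}\ge\kappa\hth(x_1)/3$ for large $n$, whereas $\Delta_f=O(\kappa)$. The printed $\cH$-norm bound would imply $\mathbb P(\theta(x_1)>C\log(36/\delta))\le\delta$ for a fixed $C$ and all $\delta$. This is false because $\theta$ has a polynomial tail.
\end{remark}

\begin{thebibliography}{99}

\bibitem[Bauer et~al.(2007)]{BPR07}
F.~Bauer, S.~Pereverzev, and L.~Rosasco.
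On regularization algorithms in learning theory.
\emph{Journal of Complexity}, 23:52--72, 2007.

\bibitem[Caponnetto and De~Vito(2007)]{CD07}
A.~Caponnetto and E.~De~Vito.
Optimal rates for the regularized least-squares algorithm.
\emph{Foundations of Computational Mathematics}, 7:331--368, 2007.

\bibitem[De~Vito et~al.(2006)]{DRV06}
E.~De~Vito, L.~Rosasco, and A.~Verri.
Spectral methods for regularization in learning theory.
Technical Report DISI-TR-05-18, Universit\`a di Genova, 2006.

\bibitem[Gizewski et~al.(2022)]{Giz22}
E.~R. Gizewski, L.~Mayer, B.~A. Moser, D.~H. Nguyen, S.~Pereverzyev~Jr., S.~V. Pereverzyev, N.~Shepeleva, and W.~Zellinger.
On a regularization of unsupervised domain adaptation in RKHS.
\emph{Applied and Computational Harmonic Analysis}, 57:201--227, 2022.

\bibitem[Gogolashvili et~al.(2023)]{Gog23}
D.~Gogolashvili, M.~Zecchin, M.~Kanagawa, M.~Kountouris, and M.~Filippone.
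When is importance weighting correction needed for covariate shift adaptation?
arXiv:2303.04020, 2023.

\bibitem[Kanamori et~al.(2012)]{KSS12}
T.~Kanamori, T.~Suzuki, and M.~Sugiyama.
Statistical analysis of kernel-based least-squares density-ratio estimation.
\emph{Machine Learning}, 86:335--367, 2012.

\bibitem[Kittaneh(1985)]{Kit85}
F.~Kittaneh.
On Lipschitz functions of normal operators.
\emph{Proceedings of the American Mathematical Society}, 94:416--418, 1985.

\bibitem[Liu et~al.(2026)]{LFSG}
R.-R. Liu, J.~Fan, L.~Shi, and Z.-C. Guo.
Unbounded density ratio estimation and its application to covariate shift adaptation.
arXiv:2603.29725, 2026.

\bibitem[Liu and Guo(2026)]{LG26}
R.-R. Liu and Z.-C. Guo.
Learning under target shift: Optimal density ratio estimation and importance-weighted regression.
arXiv:2609.15785, 2026.

\bibitem[Ma et~al.(2023)]{MPW23}
C.~Ma, R.~Pathak, and M.~J. Wainwright.
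Optimally tackling covariate shift in RKHS-based nonparametric regression.
\emph{Annals of Statistics}, 51:738--761, 2023.

\bibitem[Nguyen et~al.(2023)]{NPZ23}
D.~H. Nguyen, S.~V. Pereverzyev, and W.~Zellinger.
General regularization in covariate shift adaptation.
arXiv:2307.11503, 2023.

\bibitem[Nguyen et~al.(2024)]{NZP24}
D.~H. Nguyen, W.~Zellinger, and S.~V. Pereverzyev.
On regularized Radon--Nikodym differentiation.
\emph{Journal of Machine Learning Research}, 25:1--24, 2024.

\bibitem[Pinelis(1994)]{Pin94}
I.~Pinelis.
Optimum bounds for the distributions of martingales in Banach spaces.
\emph{Annals of Probability}, 22:1679--1706, 1994.

\bibitem[Shimodaira(2000)]{Shi00}
H.~Shimodaira.
Improving predictive inference under covariate shift by weighting the log-likelihood function.
\emph{Journal of Statistical Planning and Inference}, 90:227--244, 2000.

\bibitem[Yamada et~al.(2013)]{Yam13}
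M.~Yamada, T.~Suzuki, T.~Kanamori, H.~Hachiya, and M.~Sugiyama.
Relative density-ratio estimation for robust distribution comparison.
\emph{Neural Computation}, 25:1324--1370, 2013.

\end{thebibliography}

\end{document}
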